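# Multivariate Local Fitting Near Singular Points: Uniform Bias and Exact Risk for Generic Bases

Claude

*Autonomous unpublished manuscript*

**Summary**

Einbeck (2003) found the pointwise bias of a local fit in $d$ variables for $d$ basis functions without interactions and with non-vanishing gradients. We allow any number $q$ of smooth basis functions, with interactions and vanishing gradients, provided that their derivatives up to some finite order are linearly independent. Our expansions of bias and variance are uniform on compact interior sets. For generic bases and bandwidth matrix $h^2I$ they give the integrated risk with explicit constants. Points where the Jacobian of the basis loses rank contribute a squared bias of order $h^3$ if $q=d$ and $h^4\log(1/h)$ if $|q-d|=1$, unless an explicit integral vanishes. For $|q-d|\ge2$ the integrated squared bias is at most of order $h^4$. We also obtain the limit law at non-critical points and the integrated error of Einbeck's data-driven basis, for $C^4$ regression functions with nondegenerate critical points and errors with all moments.

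**Key Words:** Bias reduction, integrated squared error, local least squares, transversality, twicing.

## 1 Introduction

A local regression estimator need not be built from polynomials. A basis resembling the regression function may have smaller bias, and one would like to know what is lost when the resemblance is imperfect.

For polynomials the multivariate theory is due to Ruppert & Wand (1994). Gozalo & Linton (2000) fitted parametric regression models locally, and Hjort & Jones (1996) did the same for densities. The closest work is Einbeck (2003), whose Theorem 3 gives bias and variance at a fixed interior point for a basis $\phi_1(x_1),\dots,\phi_d(x_d)$ with all $\phi_j'(x_j)\ne0$. Einbeck (2004) treats powers of one univariate function. On the deterministic side, de Boor & Ron (1990) identified the polynomial space to which a function space shrinks at a fixed point, and Lee, Micchelli & Yoon (2016) studied least squares on coalescing nodes.

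Einbeck (2003) leaves open the bias for a general basis and the theory of his algorithm that uses a preliminary fit as basis. He also regards the gradient condition as a technicality, since it typically fails only on a null set. These matters are connected. Within one bandwidth of that null set the bias can be of order $h$ instead of $h^2$, and this thin region can dominate the global error. To our knowledge, neither an expansion valid across this region nor the resulting rates have been given before.

Section 2 contains the uniform expansion, and Section 3 the integrated risk under a transversality condition. Section 4 revisits Einbeck's example, Section 5 treats the data-driven basis, and Section 6 is a discussion. Conditions and proofs are in the Appendix.

## 2 Uniform asymptotics for a general basis

Let $Y_i=m(X_i)+\sigma(X_i)\epsilon_i$, $i=1,\dots,n$. The $X_i\in\mathbb R^d$ are i.i.d. with density $f$. The $\epsilon_i$ are i.i.d. with mean 0 and variance 1, and independent of $\mathbb X=(X_1,\dots,X_n)$. Given $\Phi=(\phi_1,\dots,\phi_q)^T$, the estimator $\hat m(x)$ is the intercept $\alpha_0$ obtained by minimizing

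$$\sum_{i=1}^n\{Y_i-\alpha_0-\alpha^T(\Phi(X_i)-\Phi(x))\}^2K(H^{-1/2}(X_i-x)).\tag{1}$$

The point $x$ ranges over a compact subset $S$ of an open set $\Omega$ on which $f>0$. Let $h^2$ be the largest eigenvalue of $H$, and put

$$D=(\nabla\phi_1(x),\dots,\nabla\phi_q(x)),\qquad \ell=\nabla f(x)/f(x),\qquad\nu_0=\int K^2.$$

Let $s(x)$ be the smallest of the $\min(d,q)$ singular values of $D$. We call $x$ *singular* if $s(x)=0$ and *regular* otherwise.

A subscript $K$ denotes moments with respect to a vector $U$ with density $K$. Let $P(u)$ be the Taylor polynomial of $\Phi(x+H^{1/2}u)-\Phi(x)$ of degree $k$, with $k$ as in (A4). Let $T(u)$ be the Taylor polynomial of $m(x+H^{1/2}u)-m(x)$ of degree 2. Define

$$G=\mathrm{Var}_K(P),\qquad\beta=G^{-1}\mathrm{Cov}_K(P,T),$$

$$B_H(x)=E_K\{(T-\beta^TP)(1+\ell^TH^{1/2}U)\},$$

$$\nu_H(x)=\int K^2(u)\{1-(E_KP)^TG^{-1}(P(u)-E_KP)\}^2\,du.$$

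**Theorem 1.** *Assume (A1) to (A4). With probability tending to one, (1) has a unique minimizer for every $x\in S$. Uniformly in $x\in S$,*

$$\mathrm{Bias}(\hat m(x)|\mathbb X)=B_H(x)+o_P\Big(\frac{h^2}{s(x)+h}\Big),\tag{2}$$

$$\mathrm{Var}(\hat m(x)|\mathbb X)=\frac{\sigma^2(x)}{nf(x)}|H|^{-1/2}\nu_H(x)(1+o_P(1)).\tag{3}$$

*Moreover, $|B_H|\le Ch^2/(s+h)$ and $1/C\le\nu_H\le C$ for a constant $C$. If $q\le d$, then $\nu_H=\nu_0+O(h/(s+h))$.*

At a fixed regular point with $q\le d$ we may take $k=2$ and replace $\beta$ by $(D^THD)^{-1}D^TH\nabla m$. The bias is then

$$\frac{\mu_2}2\mathrm{tr}\Big\{H\Big(\nabla^2m-\sum_j\beta_j\nabla^2\phi_j\Big)\Big\}+\mu_2\ell^TH(\nabla m-D\beta)+o_P(h^2).\tag{4}$$

For $q=d$ the second term vanishes. If in addition there are no interactions, then $\beta_j=\partial_jm/\phi_j'$ and we recover the formulas of Einbeck's Theorem 3. His Theorem 1 states the variance constant $\nu_0$ for every $q$, but its proof needs $D$ to have rank $q$. Indeed, the basis $(x,x^2)$ with the Epanechnikov kernel has constant $5/4$, whereas $\nu_0=3/5$.

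For $H=h^2I$ we write $B_h$ and $\nu_h$. Put $Q_j(u)=\frac12u^T\nabla^2\phi_j(x)u$, $Q=(Q_1,\dots,Q_q)^T$ and

$$t=E_KQ=\tfrac{\mu_2}2\Delta\Phi,\qquad V=\mathrm{Var}_KQ,\qquad v=\mathrm{Cov}_K(Q,\tfrac12U^T\nabla^2m\,U).$$

If $k=2$, the symmetry of $K$ gives at all points

$$B_h=h^2\{\tfrac{\mu_2}2\Delta m-\beta^Tt+\mu_2\ell^T(\nabla m-D\beta)\},\tag{5}$$

$$(\mu_2D^TD+h^2V)\beta=\mu_2D^T\nabla m+h^2v.\tag{6}$$

Thus the curvature of the basis acts as a ridge term, which cuts off the pole of (4) at a distance of order $h$.

## 3 The integrated risk

From now on $H=h^2I$; any other fixed shape reduces to this by a linear change of coordinates. At a regular point, $h^{-2}B_h(x)$ and $\nu_h(x)$ are rational functions of $h$ that stay bounded as $h\to0$. They therefore have limits $b(x)$ and $\nu(x)$. For $q\le d$ these are given by (4) and by $\nu=\nu_0$.

Put $c=|q-d|+1$, and let $\Sigma$ be the set of points of $S$ where $D$ has rank $\min(d,q)-1$. At such a point let the columns of $W$ be an orthonormal basis of $\ker D^T$, and those of $F$ a basis of $\ker D$. Define the linear map

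$$L:\mathbb R^d\to\mathbb R^c,\qquad La=W^T(\partial_aD)F.\tag{7}$$

Here $\partial_a$ is the directional derivative, and the right side is a row or a column with $c$ entries. Condition (A5) requires $L$ to be onto. Then no nonzero $a\in\ker D$ has $\nabla^2(a^T\Phi)=0$, so we may normalize $F^TVF=I$.

Let $w\ge0$ be a continuous function on $\mathbb R^d$ with support in $S$, and put

$$\mathcal I=\int_\Sigma\frac{|W^T\nabla m|^2\,|F^Tt|^2}{\sqrt{\det(LL^T)}}\,w\,d\mathcal H^{d-c},$$

where $\mathcal H^{d-c}$ is Hausdorff measure and $\mathcal I=0$ if $\Sigma$ is empty. Define a rate $\rho_c$ and a constant $A$ as follows.

| | $\rho_c(h)$ | $A$ |
|---|---|---|
| $c=1$ | $h^3$ | $\frac\pi2\sqrt{\mu_2}\,\mathcal I$ |
| $c=2$ | $h^4\log(1/h)$ | $\pi\mathcal I$ |
| $c\ge3$ | $h^4$ | $\int b^2w$ |

**Theorem 2.** *Let $H=h^2I$ and assume (A1) to (A5). Then $A$ is finite, and*

$$\int E\{(\hat m-m)^2|\mathbb X\}\,w=(A+o_P(1))\rho_c(h)+\frac1{nh^d}\Big(\int\frac{\nu\sigma^2w}f+o_P(1)\Big).\tag{8}$$

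*If $S$ contains no singular point, the first term may be replaced by $h^4(\int b^2w+o_P(1))$ for every $c$.*

*For all $d$ and $q$, conditions (A4) and (A5) hold for a residual, hence dense, set of bases in $C^\infty(\Omega,\mathbb R^q)$ with the Whitney topology. They also hold for every $C^3$ basis $\phi_1(x_1),\dots,\phi_d(x_d)$ with $|\phi_j'|+|\phi_j''|>0$ for all $j$.*

If $A>0$, minimizing (8) over $h$ gives the rates

$$n^{-3/(d+3)},\qquad n^{-4/(d+4)}(\log n)^{d/(d+4)},\qquad n^{-4/(d+4)}$$

in the three cases. The first two are slower than the rate of the local linear fit. We have $\mathcal I>0$ exactly when there is a point of $\Sigma$ with $w>0$ at which $\nabla m$ is outside the range of $D$ and $\Delta\Phi$ is outside the range of $D^T$.

## 4 Example

For $d=q=1$, $\phi(x)=x^2$, $m(x)=x$ and locally constant $f$, formulas (5) and (6) give

$$B_h(hz)=-h\,\frac{2\mu_2^2z}{4\mu_2z^2+\mathrm{Var}_K(U^2)}.$$

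This vanishes at the singular point itself, but has peaks of height and width of order $h$ on both sides.

For a basis without interactions as in Theorem 2, $\Sigma$ consists of pieces of hyperplanes, and

$$A=\sum_{j=1}^d\frac{\pi\mu_2^{5/2}}{4\sqrt{\mathrm{Var}_K(U_j^2)}}\sum_{a:\,\phi_j'(a)=0}\ \int_{x_j=a}(\partial_jm)^2\,w\,d\mathcal H^{d-1}.$$

The basis enters only through the positions of its critical points.

Einbeck simulates from $m(x)=(1-x_1)\sin12x_2+x_1^2\cos16x_1$ on the unit square. His bases $(\cos16x_1,x_2)$ and $(\cos16x_1,\sin12x_2)$ both beat the linear basis at $n=961$. On the singular lines $x_1=j\pi/16$, however, $\partial_1m=(-1)^jj\pi/8-\sin12x_2$. Hence $A>0$ as soon as $w$ is positive somewhere on these lines. For the bandwidths of Theorem 2, their best rate is then $n^{-3/5}$, against $n^{-2/3}$ for the linear basis. His basis $(x_1,\sin12x_2)$ has $A=0$, because $\partial_2m$ vanishes on its singular lines.

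## 5 The data-driven basis

Einbeck's algorithm first computes a local linear estimate $\hat\phi$. It then solves (1) with the single basis function $\hat\phi$, using the same data and bandwidth. Call the result $\tilde m$.

Let $B_h^*$, $b^*$ and $A^*$ be the quantities $B_h$, $b$ and $A$ for the basis $\Phi=m$ and the regression function $m_2=\frac{\mu_2}2\Delta m$. Here $q=1$, $k=2$ and $c=d$. With $\beta^*=\nabla m^T\nabla\Delta m/|\nabla m|^2$,

$$b^*=\frac{\mu_2^2}4\{\Delta^2m-\beta^*\Delta m+2\ell^T(\nabla\Delta m-\beta^*\nabla m)\}.$$

For $d\ge3$ we have $A^*=\int b^{*2}w$. For $d=1$ and $d=2$, respectively,

$$A^*=\frac{\pi\mu_2^{9/2}}{16\sqrt{\mathrm{Var}_K(U^2)}}\sum w\,(m''')^2,\qquad A^*=\frac{\pi\mu_2^4}{16}\sum w\,\frac{(\Delta m)^2|\nabla\Delta m|^2}{|\det\nabla^2m|},$$

with sums over the critical points of $m$ in $S$. Finally, let $K^*=2K-K*K$ and $\nu^*=\int K^{*2}$.

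**Theorem 3.** *Assume (A1), (A2) and (A6). With probability tending to one, $\tilde m$ is well defined on $S$, and*

$$\int(\tilde m-m)^2w=(A^*+o_P(1))h^4\rho_d(h)+\frac1{nh^d}\Big(\nu^*\int\frac{\sigma^2w}f+o_P(1)\Big).\tag{9}$$

*If $x\in S$, $\nabla m(x)\ne0$ and $nh^{d+8}$ is bounded, then*

$$\sqrt{nh^d}\,\{\tilde m(x)-m(x)+h^4b^*(x)\}\ \xrightarrow{d}\ \mathcal N\big(0,\nu^*\sigma^2(x)/f(x)\big).\tag{10}$$

The kernel $K^*$ is that of twicing (Stuetzle & Mittal, 1979; Di Marzio & Taylor, 2008; Park, Lee & Ha, 2009), which corresponds to fixing the coefficient of $\hat\phi$ at one. Estimating this coefficient produces the singular terms in (9). If $A^*>0$, the best rates are $n^{-7/8}$ for $d=1$, $n^{-4/5}(\log n)^{1/5}$ for $d=2$, and $n^{-8/(d+8)}$ for $d\ge3$. The optimal rate for four derivatives (Stone, 1982) is then reached exactly when $d\ge3$.

Estimating the basis also increases the variance: $\nu^*>\nu_0$ by Parseval's identity, since the Fourier transform of $K$ is real and less than one away from the origin.

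Einbeck proposes $h=2h_0$, where $h_0$ is the optimal local linear bandwidth, and suggests that the factor 2 could be improved. Suppose $\int(\Delta m)^2w>0$ and let $h_0$ minimize the asymptotic local linear risk. For $h=\lambda h_0$, the ratio of (9) to that minimal risk tends in probability to $4\nu^*/\{(d+4)\nu_0\lambda^d\}$. Hence no fixed factor is asymptotically optimal.

## 6 Discussion

Singular points of a basis can change the rate of convergence, and in Theorem 2 the natural choice $q=d$ is the most exposed one. Theorem 1 suggests a safeguard. If the coordinate functions belong to the basis, then $s\ge1$, so under (A1) to (A4) the bias is uniformly $O_P(h^2)$. The variance constant may change, but stays bounded.

We have not treated boundary points or bandwidths chosen from the data. For bases so rich that $A=0$, formula (8) gives only an upper bound for the squared bias.

## Appendix

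## A Regularity conditions

**(A1)** $K$ is a Lipschitz probability density supported in the closed unit ball, with $K(u)=K(-u)$, $K(0)>0$ and $\int uu^TK(u)\,du=\mu_2I$.

**(A2)** On $\Omega$, $f$ is positive and $C^1$, $\sigma$ is positive and continuous, and $m$ is $C^2$.

**(A3)** $H$ is symmetric positive definite with bounded condition number, $h\to0$ and $nh^d/\log n\to\infty$. If $q<d$, also $nh^{d+2}/\log n\to\infty$.

**(A4)** For some $k\ge2$, $\Phi\in C^k(\Omega)$, and there are no $x\in S$ and $a\ne0$ such that all derivatives of $a^T\Phi$ of orders $1,\dots,k$ vanish at $x$.

**(A5)** $\Phi\in C^3(\Omega)$, the map (7) is onto at every point of $\Sigma$, and

$$\mathrm{vol}\{x\in S:s(x)\le\varepsilon,\ s'(x)\le\delta\}\le C\varepsilon^c\delta\quad\text{for all }\varepsilon,\delta>0.\tag{11}$$

Here $s'$ is the second smallest singular value of $D$, with $s'=1$ if $\min(d,q)=1$.

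**(A6)** $m\in C^4(\Omega)$, $f\in C^2(\Omega)$, and $\nabla^2m$ is nonsingular at each critical point of $m$ in $S$. All moments of $\epsilon_1$ are finite. Further, $H=h^2I$, $h\to0$ and $\liminf nh^{d+4}>0$.

By compactness, (A4) holds whenever $1,\phi_1,\dots,\phi_q$ are analytic and linearly independent on a connected $\Omega$.

Our conditions on $K$ and $H$ are somewhat stronger than Einbeck's. Some restriction on the shape of $H$ is needed even in his setting. Take $\Phi=(x_1+x_1^2,x_2)$ at the origin, and let $H^{1/2}$ have eigenvalues $h$ and $h^3$ along $(1,1)$ and $(1,-1)$. The limiting fit is then quadratic in the first direction, so its variance constant need not be $\nu_0$.

## B Proofs

All order symbols are uniform in $x$. We write $\|\cdot\|$ for the supremum norm on the unit ball, and

$$\theta=\frac h{s(x)+h},\quad N=n|H|^{1/2},\quad\delta_n=\sqrt{\frac{\log n}N},\quad U_i=H^{-1/2}(X_i-x).$$

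Note that $h\le C\theta$. Let $\hat E$ be the average with weights $\pi_i=K(U_i)/\sum_jK(U_j)$.

For a fixed Lipschitz function $\psi$ of compact support, Bernstein's inequality on a grid of polynomial size gives, with probability tending to one,

$$\Big|N^{-1}\sum_i\psi(U_i)-\int\psi(u)f(x+H^{1/2}u)\,du\Big|\le C_\psi\delta_n\tag{12}$$

for all $x$ in a compact neighbourhood of $S$. We condition on designs satisfying (12) for the functions $\psi$ needed. In particular, for polynomials $g$ of bounded degree,

$$\hat Eg=E_K\{g\,(1+\ell^TH^{1/2}U)\}+(o(h)+O(\delta_n))\|g\|.\tag{13}$$

### B.1 Proof of Theorem 1

*Normalizing the basis.* On polynomials of degree at most $k$ without constant term, the standard deviation under $K$ is equivalent to the norm of the coefficients. By (A3), (A4) and compactness,

$$a^TGa\asymp\sum_{j=1}^kh^{2j}|\nabla^j(a^T\Phi)|^2\ge C^{-1}(h^2|Da|^2+h^{2k}|a|^2).\tag{14}$$

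The components of $p=G^{-1/2}(P-E_KP)$ are centred orthonormal polynomials, so $\|p\|\le C$. The Taylor remainder $R=\Phi(x+H^{1/2}u)-\Phi(x)-P$ satisfies $\|R\|=o(h^k)$ and $R(0)=0$. Put

$$z_0=(1,p^T)^T,\qquad z=(1,(p+G^{-1/2}R)^T)^T.$$

The components of $z$ span the space fitted in (1), and $\|z-z_0\|=o(1)$ by (14). If $q\le d$, then $|Da|\ge s|a|$, so the operator norm of $G^{-1/2}$ is at most $C/(hs+h^k)$. Together with $E_KP=O(h^2)$ and $\|p\|\le C$, this gives

$$\|z-z_0\|=o(\theta),\qquad p(0)=O(\theta)\qquad(q\le d).\tag{15}$$

By (13), $M=\hat Ezz^T=I+o(1)$. Hence the fit is unique and equals $\sum_i\pi_i\,z(0)^TM^{-1}z(U_i)\,Y_i$.

*Asymptotic variance.* Uniformly on the unit ball, $z(0)^TM^{-1}z=\kappa+o(1)$ with $\kappa=1+p(0)^Tp$, and $\nu_H=\int K^2\kappa^2$. This integral is bounded above. It is bounded below by the Cauchy–Schwarz inequality, because $\int K\kappa=1$. Applying (12) to $K^2$ times monomials proves (3). The last assertion of the theorem follows from (15).

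*Asymptotic bias.* Let $r=T-\beta^TP-E_K(T-\beta^TP)$. Then $E_K(z_0r)=0$, $\|r\|=O(h)$ and

$$B_H=-r(0)+E_K(r\,\ell^TH^{1/2}U).$$

The function $m(x+H^{1/2}u)$ differs by an element of the fitted space from

$$\tilde r=r+\{m(x+H^{1/2}u)-m(x)-T\}-\beta^TR.$$

The braces are $o(h^2)$, and $\tilde r(0)=r(0)$. Since the fit reproduces its own space,

$$\mathrm{Bias}(\hat m(x)|\mathbb X)=-r(0)+z(0)^TM^{-1}\hat E(z\tilde r).\tag{16}$$

Suppose first that $q\ge d$. Put $\beta_0=0$ if $s\le h$, and $\beta_0=D^T(DD^T)^{-1}\nabla m$ otherwise. In both cases $|\beta_0|\le C/(s+h)$ and $\|T-\beta_0^TP\|=O(h\theta)$. Orthogonal projection in $L^2(K)$ gives

$$\|r\|=O(h\theta),\qquad|G^{1/2}(\beta-\beta_0)|=O(h\theta).$$

Consequently

$$\beta^TR=\beta_0^TR+\{G^{1/2}(\beta-\beta_0)\}^TG^{-1/2}R=o(h\theta).$$

By (13), $\hat E(z\tilde r)=o(h\theta)$. Also $B_H=-r(0)+O(h^2\theta)$. Thus (16) proves (2), and $B_H=O(h\theta)$.

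Suppose now that $q<d$, so that $\delta_n=o(h)$. From $|G^{1/2}\beta|=O(h)$ and (15) we again get $\beta^TR=o(h\theta)$. By (13) and (15),

$$\hat E(z\tilde r)=E_K(z_0r\,\ell^TH^{1/2}U)+o(h\theta).$$

The first term on the right is $O(h^2)$, and $z(0)^TM^{-1}=(1,0,\dots,0)+O(\theta)+o(1)$. So (16) proves (2). Finally, $-r(0)=E_KT+(G^{1/2}\beta)^Tp(0)=O(h\theta)$, which bounds $B_H$. ∎

### B.2 Proof of Theorem 2

*Reduction to a deterministic integral.* For measurable $S_0\subset S$,

$$\int_{S_0}(s+h)^{-2}=\int_0^\infty2(\varepsilon+h)^{-3}\,\mathrm{vol}\{x\in S_0:s\le\varepsilon\}\,d\varepsilon.$$

As $s$ and $s'$ are bounded, (11) yields

$$\int_{S\cap\{s'\le\delta\}}(h\theta)^2\le C\delta\rho_c(h),\qquad\int_S(h\theta)^2\le C\rho_c(h).\tag{17}$$

The singular points form a null set by (11), so (3) and dominated convergence give the variance term of (8). By (2) and (17), it remains to prove

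$$\int B_h^2w=(A+o(1))\rho_c(h).\tag{18}$$

If $c\ge3$, then $s^{-2}$ is integrable and dominates $h^{-4}B_h^2$ up to a constant, so (18) follows by dominated convergence. The same argument gives the assertion for $S$ without singular points. Let therefore $c\le2$.

*The bias near $\Sigma$.* Fix $y\in\Sigma$. Since $L$ is onto, (A4) holds with $k=2$ on a closed ball around $y$. There Theorem 1 applies with both values of $k$, so the two versions of $B_h$ differ by $o(h\theta)$. By (17) we may use (5) and (6).

Near $y$, the largest $\min(d,q)-1$ singular values of $D$ are bounded away from zero and from the last one. Let $\mathcal F_x\subset\mathbb R^q$ and $\mathcal W_x\subset\mathbb R^d$ be the orthogonal complements of their right and left singular vectors. These spaces are $C^1$ in $x$. The matrix $D$ maps $\mathcal F_x$ into $\mathcal W_x$, and maps $\mathcal F_x^\perp$ onto $\mathcal W_x^\perp$ with bounded inverse.

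Choose $C^1$ bases $F(x)$ and $W(x)$ of these spaces with $F^TVF=I$ and $W^TW=I$, and put $Z=W^TDF\in\mathbb R^c$. The zeros of $Z$ are the singular points, and its derivative there is $L$. So $Z$ is a submersion near $y$.

For a given $x$, subtract from $m$ a combination of the $\phi_j$ with bounded coefficient vector in $\mathcal F_x^\perp$, so that $\nabla m(x)\in\mathcal W_x$. This changes neither $B_h(x)$ nor $W^T\nabla m(x)$. Write $\beta=F\alpha+\beta'$ with $\beta'\in\mathcal F_x^\perp$. Projecting (6) on $\mathcal F_x^\perp$ gives $|\beta'|\le Ch^2(1+|\alpha|)$. Multiplying (6) by $F^T$ gives

$$(\mu_2Z^TZ+h^2I)\alpha=\mu_2Z^TW^T\nabla m+O(h^2(1+|\beta'|)).$$

Since $Z$ is a row or a column, $Z^TZZ^T=|Z|^2Z^T$. It follows that

$$\alpha=\frac{\mu_2Z^TW^T\nabla m}{h^2+\mu_2|Z|^2}+O(1),\qquad\beta'=O(h),\qquad D\beta=O(1).$$

With $\Gamma=W^T\nabla m\;t^TF\in\mathbb R^c$, formula (5) becomes

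$$B_h=-\frac{\mu_2h^2\langle Z,\Gamma\rangle}{h^2+\mu_2|Z|^2}+O(h^2).$$

*Integration.* Suppose $w$ is supported near $y$. By the coarea formula,

$$\int B_h^2w=h^4\int_{\mathbb R^c}\frac{\mu_2^2\,z^TJ(z)z}{(h^2+\mu_2|z|^2)^2}\,dz+o(\rho_c(h)),$$

where

$$J(z)=\int_{Z=z}\frac{\Gamma\Gamma^Tw}{\sqrt{\det(dZ\,dZ^T)}}\,d\mathcal H^{d-c}.$$

The function $J$ is continuous with compact support, and $\mathrm{tr}\,J(0)=\mathcal I$. For $c=1$, substitute $z=hu/\sqrt{\mu_2}$ and use $\int u^2(1+u^2)^{-2}du=\pi/2$. For $c=2$, use polar coordinates: the angular integral tends to $\pi\,\mathrm{tr}\,J(0)$ as $|z|\to0$, and the radial integral is asymptotic to $\log(1/h)$. In both cases we obtain (18).

For general $w$, put $w_\delta=w\,\chi(s'/\delta)$, where $\chi$ is continuous, nondecreasing, zero on $[0,\frac12]$ and one on $[1,\infty)$. All singular points in the support of $w_\delta$ lie in $\Sigma$. A finite partition of unity proves (18) for $w_\delta$, since pieces without singular points contribute $O(h^4)$. By (17), $w-w_\delta$ contributes at most $C\delta\rho_c(h)$. Letting $\delta\downarrow0$ proves (18) by monotone convergence, and (17) shows that $A$ is finite.

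*Validity of the conditions.* Thom's transversality theorem states that the jet extension of a residual set of smooth maps is transversal to any given finite family of submanifolds of a jet space (Golubitsky & Guillemin, 1973, Ch. II). We apply it to the strata of matrices of fixed rank.

The derivatives of orders $1,\dots,k$ form a matrix with $n_k=\binom{d+k}k-1$ rows and $q$ columns. The strata of rank less than $q$ have codimension at least $n_k-q+1$, which exceeds $d$ for large $k$. Transversality then means that they are avoided, which is (A4).

Near a point where the rank of $D$ drops by $j\ge1$, write $D=A_1\,\mathrm{diag}(I,Z)\,A_2$. Here $A_1$, $A_2$ and their inverses are bounded, and the Schur complement $Z$ has size $j\times(j+c-1)$, up to transposition. Transversality says that $Z$ is a submersion. For $j=1$ this is the surjectivity of $L$, and (11) holds locally because $s\asymp|Z|$ and $s'$ is bounded below.

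For $j\ge2$, $s$ and $s'$ are comparable to the two smallest singular values of $Z$. Under Lebesgue measure the singular values have density proportional to $\prod_is_i^{c-1}\prod_{i<l}|s_i^2-s_l^2|$ (Edelman & Rao, 2005). Integrating over a bounded set gives (11) locally. A finite cover of $S$ gives (A5).

For a basis without interactions with $|\phi_j'|+|\phi_j''|>0$, (A4) with $k=2$ and the surjectivity of $L$ are immediate. The set in (11) is covered by the sets $S\cap\{|\phi_i'|\le\varepsilon,|\phi_j'|\le\delta\}$, $i\ne j$, each of volume $O(\varepsilon\delta)$. For $d=1$ only the first constraint is needed. ∎

### B.3 Proof of Theorem 3

The basis $\Phi=m$ satisfies (A4) with $k=2$ and (A5), with $s=|\nabla m|$. Condition (A6) implies (A3), $\delta_n=o(h)$ and $N^{-1/2}=O(h^2)$. Put

$$\tau=h(s+h)=h^2/\theta,\qquad\omega=h^4+N^{-1/2},\qquad e_i=\sigma(X_i)\epsilon_i.$$

The *window* is the ball of radius $h$ around $x$, and cov, var and sd refer to $\hat E$. By (13), (14) and $M=I+o(1)$,

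$$\mathrm{sd}(m)\asymp\tau,\qquad m(x)-\hat Em=O(h^2).$$

*The first fit.* Write $\hat\phi(x)=\sum_il_i(x)Y_i=m(x)+\eta(x)+\xi(x)$, where $\xi=\sum_il_ie_i$. By (12), each ball of radius $O(h)$ contains $O(N)$ design points, and

$$l_i(x)=\frac{K(U_i)+o(1)}{Nf(x)}\,1\{|U_i|\le1\},\qquad|l_i(x)-l_i(x')|\le\frac{C|x-x'|}{Nh}.\tag{19}$$

The second bound holds because the normalized local linear moment matrix is $C/h$-Lipschitz with bounded inverse.

Taylor's theorem gives

$$\eta(x)=\sum_{2\le|\gamma|\le4}h^{|\gamma|}\frac{\partial^\gamma m(x)}{\gamma!}\sum_il_i(x)U_i^\gamma+o(h^4).$$

By (12), each inner sum is within $O(\delta_n)$ of its population version. As $f\in C^2$, that version has a second-order expansion in $h$ with coefficients continuous in $x$. By the symmetry of $K$ it has parity $(-1)^{|\gamma|}$ in $h$. Therefore $\eta=h^2m_2+h^4m_4+o(h^4)+O(h^2\delta_n)$ with $m_4$ continuous. Distinguishing whether $h^2\log n\le1$ shows that $h^2\delta_n=o(\omega)$. Hence, on each window,

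$$\eta=h^2m_2+\text{constant}+o(\omega).\tag{20}$$

By (19) and the Marcinkiewicz–Zygmund inequality, $u\mapsto\sqrt N\xi(x+hu)$ is bounded and Lipschitz in every conditional $L^p$. By Kolmogorov's criterion it is stochastically equicontinuous on bounded sets, and its supremum there has bounded moments of all orders. There are therefore variables $\zeta=\zeta(x)\ge1$ with uniformly bounded conditional moments such that

$$\sup_{\rm window}|\xi|\le\frac\zeta{\sqrt N},\qquad|\mathrm{cov}(m+\eta,e)|\le\frac{\zeta\tau}{\sqrt N},\qquad|\mathrm{cov}(\xi,e)|\le\frac\zeta N.\tag{21}$$

Indeed, the second quantity is a linear form in the $e_i$ whose squared coefficients sum to $O(\tau^2/N)$. The third is a quadratic form in $O(N)$ of the $e_i$ with coefficients $O(N^{-2})$. Its mean is $O(1/N)$. Its centred $L^p$ norm is at most a constant times the Frobenius norm of the coefficients (Whittle, 1960), which is also $O(1/N)$.

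*The denominator.* We show that

$$\sup_{x\in S}\tau/\mathrm{sd}(\hat\phi)=O_P(1).\tag{22}$$

It suffices to consider subsequences along which $h^2\sqrt N\to\lambda\in(0,\infty]$. By (20), $\mathrm{sd}(\eta)=o(h^2)$. The set $\mathcal C$ of critical points in $S$ is finite, and $s(x)\ge C^{-1}\min\{1,\mathrm{dist}(x,\mathcal C)\}$.

Fix a large $\Lambda$ and cover the points of $S$ at distance at least $\Lambda h$ from $\mathcal C$ by grid cubes of side $h$. Markov's inequality bounds the probability that $\mathrm{sd}(\xi)>\mathrm{sd}(m)/2$ at one of these points in a given cube by $C(h/s)^{d+1}$, with $s$ minimized over them. The sum over all cubes is $O(1/\Lambda+h)$.

It remains to treat $|x-y|\le\Lambda h$ with $y\in\mathcal C$, where $\tau\asymp h^2$. If $\lambda=\infty$, then $\xi=o_P(h^2)$ uniformly on these windows, which suffices.

Let $\lambda<\infty$. The process $g_n(u)=\sqrt N\{\hat\phi(y+hu)-\hat\phi(y)\}$ is stochastically equicontinuous on bounded sets, by (20) and $\nabla m(y)=0$. Choose $r_0$ such that $K$ is bounded away from zero on $|u|\le2r_0$. Choose a finite set $\mathcal U$ having at least two points in every ball of radius $r_0$ centred in $|u|\le\Lambda$. For distinct $u,u'\in\mathcal U$, the conditionally centred difference $g_n(u)-g_n(u')$ is asymptotically normal by (19), with variance

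$$\frac{\sigma^2(y)}{f(y)}\int\{K(z-u)-K(z-u')\}^2dz>0.$$

So for small $a>0$, all these differences exceed $3a$ in modulus with limiting probability as close to one as we wish, whatever their means. For small $r_1\le r_0$, the same is true of the event that $g_n$ oscillates by at most $a$ on each ball of radius $r_1$ around a point of $\mathcal U$.

Every rescaled window contains two such balls, each of $\hat E$-weight at least $r_1^d/C$ by (12). On both events, therefore, $\mathrm{var}(\hat\phi)\ge r_1^{2d}a^2/(CN)$. This is of order $h^4$, which proves (22).

*The second fit.* By (22) we may work on an event where $\mathrm{sd}(\hat\phi)\ge\tau/C$ throughout $S$. Put

$$\hat g=\hat\phi-\hat E\hat\phi,\quad g=m-\hat Em,\quad\hat\psi=\frac{\hat g(x)\hat g}{\mathrm{var}(\hat g)},\quad\psi=\frac{g(x)g}{\mathrm{var}(g)}.$$

Then $\tilde m(x)=\hat E\{(1+\hat\psi)Y\}$. Since $Y=\hat\phi+e-\xi-\eta$ and the fit reproduces $\hat\phi$,

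$$\tilde m(x)-m(x)=\Xi(x)+\hat E\{\hat\psi(e-\xi)\}+\eta(x)-\hat E\{(1+\hat\psi)\eta\},$$

where $\Xi(x)=\xi(x)+\hat E(e-\xi)$.

By (20) and (21), $|\hat g-g|\le C\zeta(h^3+N^{-1/2})$ on the window. Hence $|\hat g(x)|\le C\zeta h^2$ and $\mathrm{sd}(\hat\psi)\le C\zeta\theta$. Using (21) for $e$ and the Cauchy–Schwarz inequality for $\xi$, we get

$$\hat E\{\hat\psi(e-\xi)\}=O(\zeta^2\theta N^{-1/2}).$$

In any Hilbert space, $\big|a/|a|^2-a'/|a'|^2\big|=|a-a'|/(|a||a'|)$. It follows that $\mathrm{sd}(\hat\psi-\psi)\le C\zeta(h^3+N^{-1/2})/\tau$. As $\mathrm{sd}(m_2)=O(h)$,

$$h^2\hat E\{(\hat\psi-\psi)m_2\}=O(\zeta\theta\omega).$$

Finally, Theorem 1 with basis $m$ and regression function $m_2$ gives $\hat E\{(1+\psi)m_2\}-m_2(x)=B_h^*+o(h\theta)$. Combining these estimates with (20),

$$\tilde m-m=\Xi-h^2B_h^*+o(h^3\theta+\omega)+O(\zeta^2\theta\omega).\tag{23}$$

*The limits.* We have $\Xi(x)=\sum_ia_i(x)e_i$ with $a_i(x)=l_i(x)+\pi_i-\sum_j\pi_jl_i(X_j)$. By (12) on finite nets and the Lipschitz property of $K$, $\sum_j\pi_jK(u-U_j)\to(K*K)(u)$ uniformly in $u$ and $x$. With (19) this gives

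$$a_i(x)=\frac{K^*(U_i)+o(1)}{Nf(x)}\,1\{|U_i|\le2\}.$$

So $\sqrt N\,\Xi(x)$ has conditional variance $\nu^*\sigma^2(x)/f(x)+o(1)$ and bounded fourth moment, and is asymptotically normal by Lyapunov's theorem. At a fixed point with $\nabla m\ne0$ we have $\theta=O(h)$, and (23) proves (10).

For (9), note that $\int_S\theta^2\to0$ by (17), so $\int_S\zeta^4\theta^2=o_P(1)$ by Markov's inequality. Again by (17), the squared remainders in (23) integrate to $o_P(h^4\rho_d+N^{-1})$. By (18), $\int(h^2B_h^*)^2w=(A^*+o(1))h^4\rho_d$.

Given $\mathbb X$, the variables $\Xi(x)$ and $\Xi(x')$ are independent when $|x-x'|>4h$. Therefore

$$\mathrm{Var}\Big(\int\Xi^2w\,\Big|\,\mathbb X\Big)=O(h^dN^{-2}),\qquad\mathrm{Var}\Big(\int\Xi\,h^2B_h^*w\,\Big|\,\mathbb X\Big)=O(h^dN^{-1}h^4\rho_d).$$

The first bound gives $N\int\Xi^2w\to\nu^*\int\sigma^2w/f$ in probability. The second shows that the cross term, which has conditional mean zero, is $o_P(h^4\rho_d+N^{-1})$. This proves (9). ∎
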